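# Global convergence of nonmonotone trust-region penalty methods under Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** El-Sobky, Abo-Elnaga and Ashry analyzed a nonmonotone trust-region penalty method for problems with equality, inequality and bound constraints. When the penalty parameter diverges, their analysis yields only Fritz John type points. We obtain stronger conclusions for data of Hölder smoothness $r>1$, under uniform bounds near the iterates. Consider a feasible limit point, taken along the penalty updates if there are infinitely many. Suppose that near it the distance to the feasible set is at most a multiple of the constraint violation to a power $\gamma>1/r$. For $r\le2$, a modified form of their method, still using the quadratic penalty and Cauchy decrease, makes this point a Karush–Kuhn–Tucker (KKT) point. For $r=2$ the exponent $\gamma>1/2$ thus replaces the exponent $1$ of recent convergence theories. For every $r$, a version with a concave penalty makes the point B-stationary, and hence a KKT point under Guignard's condition. This version must attain a fixed fraction of the best decrease of a nonconvex Taylor model. It applies to complementarity constraints with their usual error bound and, at a high enough order, to every feasible analytic problem on a bounded box. Both versions can fail when $\gamma=1/r$, even under Abadie's condition.

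**Keywords:** penalty method; nonmonotone trust region; Hölder error bound; B-stationarity; global convergence

**Mathematics Subject Classification:** 49M37, 65K05, 90C30, 90C46

## 1. Introduction

We study the problem

$$
\begin{aligned}
\textit{minimize}\quad & f(x),\\
\textit{subject to}\quad & P_i(x)=0,\quad i\in\tilde E,\\
& P_i(x)\le 0,\quad i\in\tilde I,\\
& x\in\boldsymbol E=\{x\in\mathbb R^n:\hat u\le x\le\hat v\},
\end{aligned}\tag{1.1}
$$

where $\tilde E,\tilde I$ partition $\{1,\dots,m\}$, $\hat u<\hat v$, and bounds may be infinite. Its feasible set is $F$. For $a\in\mathbb R^m$, let $a^+$ have components $a_i$ on $\tilde E$ and $\max\{a_i,0\}$ on $\tilde I$. The constraint violation is

$$h(x)=\|P(x)^+\|=\|Z(x)P(x)\|,$$

where $Z(x)$ is the diagonal active-set matrix of [1, 2].

The method of El-Sobky, Abo-Elnaga and Ashry [1] minimizes $f+\frac\rho2h^2$. It uses a scaling matrix $Y$ of Coleman–Li type [3], a penalty update from [4], and the averaged nonmonotone test of [5, 6]. For twice continuously differentiable data and under boundedness assumptions, their Theorem 3.1 states that

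$$\liminf_{k\to\infty}\big[\|Y_k\nabla f_k\|+\|Y_k\nabla P_kZ_kP_k\|\big]=0.\tag{1.2}$$

The proof treats an eventually constant penalty parameter. This is a restrictive case, since (1.2) describes a KKT point at which the multipliers of $P$ vanish. For a divergent parameter, [1] obtains feasible or infeasible Fritz John points. At a degenerate point, those conditions need not involve $f$ at all.

The weakest assumption under which a feasible limit point must be a KKT point has been studied extensively. Cone continuity suffices for many methods [7]. For the safeguarded augmented Lagrangian method, an exact characterization in terms of sequences is given in [8]. Recent work [9, 10] uses the Lipschitz error bound or the related Polyak–Łojasiewicz inequality for the violation, and [11] derives complexity bounds for the quadratic penalty from that inequality. The Lipschitz error bound is the case $\gamma=1$ of the condition

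$$\operatorname{dist}(x,F)\le\kappa\,h(x)^\gamma\qquad\text{for all }x\in\boldsymbol E\text{ near }x_*,\tag{1.3}$$

where $x_*\in F$ and $0<\gamma\le1$. Complementarity constraints typically allow only $\gamma=1/2$.

Without a constraint qualification, the natural target is a *B-stationary* point. This is a point $x_*\in F$ such that

$$f(z)\ge f(x_*)-o(\|z-x_*\|)\qquad\text{as }z\to x_*,\ z\in F.$$

Such a point is a KKT point under Guignard's condition, which is the weakest constraint qualification [12]. Known methods that aim at B-stationarity project onto $F$ [13] or use an explicit complementarity structure [14, 15].

We show that (1.3) with $\gamma r>1$ is enough, where $r$ is the order of smoothness of the data. Under the assumptions of Section 3.1, we prove the following.

- For $r\le2$, the quadratic penalty with Cauchy decrease gives KKT points. When its parameter stays bounded, (1.2) holds as a full limit.
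- For any $r>1$, a concave penalty with Taylor models gives B-stationary points. It uses only values and derivatives of $f$ and $P$, and it need not know $\gamma$. Its subproblem is nonconvex, and we count evaluations rather than arithmetic operations.
- Both versions keep the classical guarantee under cone continuity, and both can fail when $\gamma r=1$.

These statements concern feasible limit points, taken along the penalty updates when there are infinitely many. Infeasible stationary points remain possible. The first statement gives a new sufficient condition for the kind of sequential property studied in [8]. The second goes beyond what the quadratic penalty can achieve, as Example 4.2 shows.

Several ingredients are known. Exact penalties with fractional powers appear in [16]. Yang and Meng [17] showed that exactness with a power above $1/2$ gives multipliers at local minimizers. Global minimization of Taylor models is used for high-order optimality in [18], and stationarity is deduced from model accuracy in [19]. Restarting the step search at a fixed scale also underlies [13, 14]. To our knowledge, the convergence results under $\gamma r>1$ are new.

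Section 2 describes the algorithm and Section 3 contains the convergence theory. Section 4 gives examples, including the sharpness of the threshold, and Section 5 concludes.

We write $f_k=f(x_k)$, $h_k=h(x_k)$, and so on. The columns of $\nabla P$ are the constraint gradients. Norms are Euclidean, and $N_{\boldsymbol E}(x)$ is the normal cone of the box. The map $a\mapsto a^+$ is nonexpansive and is the gradient of $\frac12\|a^+\|^2$.

## 2. Nonmonotone trust-region penalty algorithm

Fix an integer $p\ge1$ and a number $\nu\in(0,1]$, and put $r=p+\nu$. Both versions of the algorithm use the merit function

$$\phi(x;\rho)=f(x)+\rho\,\psi(h(x)).$$

Each version specifies $\psi$, a predicted reduction $Pred_k$, a reference reduction $M_k(\Delta)$, and a test for increasing $\rho$. A *trial step* for the radius $\Delta$ is a step $s$ in the trust region such that

$$x_k+s\in\operatorname{int}\boldsymbol E,\qquad Pred_k(s)\ge\theta_0M_k(\Delta),\tag{2.1}$$

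where $\theta_0\in(0,1)$ is fixed. In both versions $M_k(\Delta)$ is nonnegative and nondecreasing in $\Delta$. A trial step always exists: take $s=0$ if $M_k(\Delta)=0$, and otherwise slightly shorten a step that attains $M_k(\Delta)$.

### 2.1. The quadratic version

Here $p=1$ and $\psi(t)=t^2/2$. Put

$$g_k=\nabla\phi(x_k;\rho_k)=\nabla f_k+\rho_k\nabla P_kP_k^+ .$$

The matrix $Y_k$ is diagonal, with entries

$$
y_k^{(i)}=\begin{cases}\min\{1,\,x_k^{(i)}-\hat u^{(i)}\}^{1/2},& g_k^{(i)}\ge0,\\ \min\{1,\,\hat v^{(i)}-x_k^{(i)}\}^{1/2},& g_k^{(i)}<0.\end{cases}
$$

The trust region consists of the steps $s=Y_kd$ with $\|d\|\le\Delta$, and

$$Pred_k(s)=-(Y_kg_k)^Td-\tfrac12d^TB_kd$$

for a symmetric matrix $B_k$. The reference reduction is the Cauchy decrease

$$M_k(\Delta)=\max\{Pred_k(-\tau Y_k^2g_k):\ \tau\ge0,\ \tau\|Y_kg_k\|\le\Delta,\ x_k-\tau Y_k^2g_k\in\boldsymbol E\}.$$

One may therefore use a damped dogleg step, and fall back on a damped Cauchy step if (2.1) fails. The penalty test is

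$$\|Y_kg_k\|<\min\{h_k,\,1/\rho_k\}.\tag{2.2}$$

### 2.2. The concave version

Here $p$ is arbitrary. The function $\psi$ is continuous and concave on $[0,\infty)$, has a positive continuous derivative on $(0,\infty)$, and satisfies

$$\psi(0)=0,\qquad \psi(t^r)=o(t)\quad\text{as }t\downarrow0.$$

One choice is $\psi(t)=t^\beta$ with $1/r<\beta\le1$. Another is

$$\psi(t)=\int_{1/r}^1t^b\,db.\tag{2.3}$$

For (2.3), every $\gamma\in(1/r,1]$ satisfies $\psi(t)\ge(\gamma-1/r)t^\gamma$ on $[0,1]$. This single function therefore serves all exponents above $1/r$.

Concavity gives

$$|\psi(a)-\psi(b)|\le\psi(|a-b|),\qquad \psi(ct)\le c\,\psi(t)\quad(c\ge1),\tag{2.4}$$

and it shows that $t/\psi(t)$ is bounded on bounded intervals.

Let $T_k^f(s)$ and $T_k^P(s)$ be the Taylor polynomials of degree $p$ of $f$ and $P$ at $x_k$. The trust region is $\|s\|\le\Delta$, and

$$
\begin{aligned}
Pred_k(s)&=\phi(x_k;\rho_k)-T_k^f(s)-\rho_k\psi\big(\|T_k^P(s)^+\|\big),\\
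M_k(\Delta)&=\max\{Pred_k(s):\ \|s\|\le\Delta,\ x_k+s\in\boldsymbol E\}.
\end{aligned}
$$

Let $\Delta_{min}$ be the parameter of Algorithm 2.1 below. For each $\rho\ge1$, fix $t(\rho)\in(0,\Delta_{min}/\rho]$ such that $\psi(t(\rho)^r)\le t(\rho)/\rho^2$. With $R_k$ and $\delta_k$ as in the algorithm, the penalty test is

$$\max\{R_k,\delta_k\}\le\frac{t(\rho_k)}{\rho_k}\,\psi(h_k).\tag{2.5}$$

### 2.3. The complete algorithm

**Algorithm 2.1.**

**Step 0.** Choose $x_0\in\operatorname{int}\boldsymbol E$, $\theta_0,\theta_1,\alpha\in(0,1)$, $\eta_{\max}\in[0,1)$ and $0<\Delta_{min}\le\Delta_{max}$. Set $k=0$, $\rho_0=Q_0=1$ and $C_0=\phi(x_0;1)$.

**Step 1.** Set $\delta_k=\Delta_{min}/(k+1)$ and choose $\Delta_k\in[\Delta_{min},\Delta_{max}]$.

**Step 2.** Compute trial steps for $\Delta=\Delta_k,\alpha\Delta_k,\alpha^2\Delta_k,\dots$, as long as $\Delta\ge\delta_k$. Accept the first step $s$ for which

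$$Pred_k(s)>0,\qquad C_k-\phi(x_k+s;\rho_k)\ge\theta_1Pred_k(s),$$

and set $x_{k+1}=x_k+s$ and $R_k=Pred_k(s)$. If no step is accepted, set $x_{k+1}=x_k$ and $R_k=0$.

**Step 3.** If the penalty test holds, set $\rho_{k+1}=2\rho_k$, $Q_{k+1}=1$ and $C_{k+1}=\phi(x_{k+1};\rho_{k+1})$. Otherwise choose $\eta_k\in[0,\eta_{\max}]$ and set

$$\rho_{k+1}=\rho_k,\qquad Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+\phi(x_{k+1};\rho_k)}{Q_{k+1}}.$$

**Step 4.** Increase $k$ by one and go to Step 1.

The quadratic version is not the algorithm of [1] verbatim. The scaling is capped at $1$, Cauchy decrease is required after damping, and the penalty test is different. The radius is reduced geometrically down to a floor. Finally, the average is restarted when $\rho$ changes, since otherwise $C_k$ could fall below the current merit value.

Let $\mathcal U$ be the set of iterations at which the penalty test holds. Put $\mathcal K=\mathcal U$ if $\mathcal U$ is infinite, and let $\mathcal K$ contain all iterations otherwise.

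## 3. Analysis of global convergence

### 3.1. Assumptions

Let $\Omega\subset\boldsymbol E$ be a convex set that contains every point of $\boldsymbol E$ within distance $\Delta_{max}$ of an iterate.

**[$As_1$]** The functions $f$ and $P$ are $p$ times continuously differentiable near $\boldsymbol E$, and their $p$-th derivatives are Hölder continuous on $\Omega$ with exponent $\nu$.

**[$As_2$]** The functions $f$, $\nabla f$, $P$ and $\nabla P$ are bounded on $\Omega$.

**[$As_3$]** In the quadratic version, $\|B_k\|/\rho_k$ is bounded.

If the iterates are bounded and the data are of class $C^{p+1}$, then $As_1$ and $As_2$ hold with $r=p+1$. The matrix $B_k$ of [1] satisfies $As_3$ when the approximations of $\nabla^2f$ are bounded, even if $\rho_k\to\infty$.

These assumptions are in force throughout the section. The Taylor remainders of $f$ and $P$ on $\Omega$ are at most $L\|s\|^r$ for some $L$, and $G$ denotes a bound for $\|\nabla f\|$. The letter $K$ stands for positive constants, independent of $k$ and $\rho_k$, that may change from line to line.

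### 3.2. Preliminary lemmas

Put $e(t)=t^r$ in the quadratic version and $e(t)=\psi(t^r)$ in the concave version. In both cases $e$ is increasing, $e(t)=o(t)$ as $t\downarrow0$, and $e(ct)\le c^re(t)$ for $c\ge1$.

**Lemma 3.1.** *If $s$ lies in the trust region of radius $\Delta\le\Delta_{max}$ and $x_k+s\in\boldsymbol E$, then*

$$|\phi(x_k;\rho_k)-\phi(x_k+s;\rho_k)-Pred_k(s)|\le K\rho_ke(\Delta).$$

*Proof.* In the quadratic version $\|s\|\le\Delta$, because $\|Y_k\|\le1$. On segments in $\Omega$ of length at most $\Delta_{max}$, the gradient of $\phi(\cdot;\rho_k)$ is $\nu$-Hölder with constant $K\rho_k$. With $As_3$, the error is at most $K\rho_k(\Delta^r+\Delta^2)$, and $r\le2$.

In the concave version, (2.4) bounds the error by $L\Delta^r+\rho_k\psi(L\Delta^r)\le K\rho_k\psi(\Delta^r)$. □

**Lemma 3.2.** *We have $\phi(x_k;\rho_k)\le C_k$ for all $k$, and $\sum_kR_k/\rho_k\le K$.*

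*Proof.* Suppose that the first inequality holds at $k$, as it does at $0$. Whether or not a step is accepted,

$$\phi(x_{k+1};\rho_k)\le C_k-\theta_1R_k.$$

If $k\notin\mathcal U$, then $Q_{k+1}\le1/(1-\eta_{\max})$ gives

$$\phi(x_{k+1};\rho_k)\le C_{k+1}\le C_k-(1-\eta_{\max})\theta_1R_k.$$

If $k\in\mathcal U$, the first inequality holds at $k+1$ by definition.

Let $f_{low}=\inf_\Omega f$ and $W_k=(C_k-f_{low})/\rho_k\ge0$. For $x\in\Omega$, the quotient $(\phi(x;\rho)-f_{low})/\rho$ is nonincreasing in $\rho$. Hence in both cases

$$W_{k+1}\le W_k-(1-\eta_{\max})\theta_1R_k/\rho_k .$$

Summing these inequalities proves the second claim. □

The next lemma shows that a small value of $R_k$ gives information at every radius between $\delta_k$ and $\Delta_{min}$.

**Lemma 3.3.** *For every $t\in[\delta_k,\Delta_{min}]$,*

$$M_k(t)\le K\big(R_k+\rho_ke(t)\big).\tag{3.1}$$

*In the concave version, every $z\in\boldsymbol E$ with $\|z-x_k\|\le\Delta_{min}$ satisfies*

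$$\phi(z;\rho_k)\ge\phi(x_k;\rho_k)-K\big[R_k+\rho_ke(\delta_k)+\rho_ke(\|z-x_k\|)\big].\tag{3.2}$$

*Proof.* If a step was accepted at a radius of at least $t$, then $\theta_0M_k(t)\le R_k$.

Otherwise a trial step $s$ was rejected at some radius $\Delta\in[t,t/\alpha)$. Either $Pred_k(s)=0$, or Lemmas 3.1 and 3.2 give

$$(1-\theta_1)Pred_k(s)\le K\rho_ke(\Delta)\le K\alpha^{-r}\rho_ke(t).$$

Since $\theta_0M_k(t)\le Pred_k(s)$, inequality (3.1) follows.

For (3.2), take $t=\max\{\delta_k,\|z-x_k\|\}$. Then $Pred_k(z-x_k)\le M_k(t)$, and it remains to apply (3.1) and Lemma 3.1. □

**Definition 3.1.** A point $x_*\in\boldsymbol E$ is *penalty stationary* if there are $\tilde x_j\to x_*$ in $\boldsymbol E$ and numbers $c_j>0$ such that

$$\operatorname{dist}\big(-\nabla f(\tilde x_j)-c_j\nabla P(\tilde x_j)P(\tilde x_j)^+,\ N_{\boldsymbol E}(x_*)\big)\to0.\tag{3.3}$$

It is *infeasible stationary* if $h(x_*)>0$ and $-\nabla P(x_*)P(x_*)^+\in N_{\boldsymbol E}(x_*)$.

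If $x_*$ is feasible, the multipliers $c_jP(\tilde x_j)^+$ have the correct signs and eventually vanish on the inactive constraints. Thus (3.3) implies the approximate KKT condition. This in turn implies the KKT conditions under cone continuity, with the bounds counted as constraints [7].

**Lemma 3.4.** *Let $x_*\in\boldsymbol E$.*

*(i) In the quadratic version, suppose that $x_k\to x_*$ and $Y_kg_k\to0$ along a subsequence. Then (3.3) holds along it, with the points $x_k$ and the numbers $\rho_k$.*

*(ii) In the concave version, let $w_j\to x_*$ in $\boldsymbol E$, let $t_j,\varepsilon_j$ be positive and tend to zero, and let $\varrho_j\ge1$. Suppose that*

$$\phi(z;\varrho_j)\ge\phi(w_j;\varrho_j)-\varepsilon_jt_j\qquad\text{for all }z\in\boldsymbol E\text{ with }\|z-w_j\|\le t_j.$$

*Then (3.3) holds. If also $h(x_*)>0$ and $\varrho_j\to\infty$, it holds with $c_j\to\infty$.*

*Proof.* (i) Consider the components of $-g_k$ that point towards a bound that is infinite or inactive at $x_*$. For these, $y_k^{(i)}$ is bounded away from zero, so they tend to zero. The remaining components form a vector in $N_{\boldsymbol E}(x_*)$.

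(ii) Choose $\mu_j\in(0,t_j]$ with $\varrho_j\psi(\mu_j)\le\varepsilon_jt_j$, and put

$$\phi_j=f+\varrho_j\psi\Big(\sqrt{h^2+\mu_j^2}\Big).$$

This function is continuously differentiable, and $0\le\phi_j-\phi(\cdot;\varrho_j)\le\varepsilon_jt_j$ by (2.4). Let $\tilde x_j$ minimize

$$\phi_j(z)+3\varepsilon_j\|z-w_j\|^2/t_j$$

over $z\in\boldsymbol E$ with $\|z-w_j\|\le t_j$. Comparison with $z=w_j$ gives $3\|\tilde x_j-w_j\|^2\le2t_j^2$, so the ball constraint is inactive. Consequently

$$\operatorname{dist}\big(-\nabla\phi_j(\tilde x_j),N_{\boldsymbol E}(\tilde x_j)\big)\le6\varepsilon_j.$$

For large $j$ we have $N_{\boldsymbol E}(\tilde x_j)\subset N_{\boldsymbol E}(x_*)$. This gives (3.3) with $c_j=\varrho_j\psi'(b_j)/b_j$, where $b_j=(h(\tilde x_j)^2+\mu_j^2)^{1/2}$. The last claim follows from $b_j\to h(x_*)$. □

The following lemma contains the geometry needed for the quadratic version. It says that a chord of $F$ can be shortened to any length with little change of direction. The proof uses repeated bisection, as in the theory of approximately midconvex functions. For $a\ne0$, write $u(a)=a/\|a\|$.

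**Lemma 3.5.** *Let $p=1$, and let $x_*\in F$ be a limit point at which (1.3) holds with $q=\gamma r>1$.*

*(i) Abadie's condition holds at $x_*$, that is, the linearized cone equals the tangent cone of $F$.*

*(ii) For distinct $z,z'\in F$ close enough to $x_*$ and any $0<t\le\|z'-z\|$, there is $z''\in F$ such that*

$$t/4\le\|z''-z\|\le t,\qquad\|u(z''-z)-u(z'-z)\|\le K\|z'-z\|^{q-1}.$$

*Proof.* (i) The tangent cone is always contained in the linearized cone. Let $d$ belong to the linearized cone. For small $t>0$ we have $x_*+td\in\boldsymbol E$ and $h(x_*+td)\le L\|td\|^r$. By (1.3), $\operatorname{dist}(x_*+td,F)=O(t^q)=o(t)$, so $d$ is tangent.

(ii) Let $w$ be the midpoint of two feasible points $z,\bar z$ near $x_*$. Expansion at $w$ gives

$$\big\|P(w)-\tfrac12\big(P(z)+P(\bar z)\big)\big\|\le L\|z-\bar z\|^r.$$

The average of $P(z)$ and $P(\bar z)$ satisfies the constraints, so $h(w)\le L\|z-\bar z\|^r$. Hence

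$$\operatorname{dist}(w,F)\le K_1\|z-\bar z\|^q,\qquad K_1=\kappa L^\gamma.$$

Put $z^0=z'$ and $\ell_j=\|z^j-z\|$, and let $z^{j+1}$ be a point of $F$ nearest to $(z+z^j)/2$. Close to $x_*$ we have $K_1\ell_0^{q-1}\le1/4$. Induction then gives

$$\ell_j/4\le\ell_{j+1}\le3\ell_j/4,$$

and in particular all the points remain near $x_*$. The inequality $\|u(a)-u(b)\|\le2\|a-b\|/\|b\|$, with $b=(z^j-z)/2$, gives

$$\|u(z^{j+1}-z)-u(z^j-z)\|\le4K_1\ell_j^{q-1}.$$

The right-hand sides have sum at most $K\ell_0^{q-1}$. Take for $z''$ the first $z^j$ with $\ell_j\le t$. □

### 3.3. Convergence when $\rho_k$ is unbounded

In this subsection $\mathcal U$ is infinite. We fix a subsequence of $\mathcal U$ along which $x_k\to x_*$, and take all limits along it.

**Lemma 3.6.** *The point $x_*$ is penalty stationary. If it is infeasible, it is infeasible stationary.*

*Proof.* In the quadratic version, apply (2.2) and Lemma 3.4(i).

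In the concave version, put $t_k=t(\rho_k)$. Since $\psi(h_k)$ is bounded, (2.5) gives $\max\{R_k,\delta_k\}\le Kt_k/\rho_k$. In particular $\delta_k\le t_k$ for large $k$. Also $\rho_ke(t_k)\le t_k/\rho_k$. By (3.2),

$$\phi(z;\rho_k)\ge\phi(x_k;\rho_k)-Kt_k/\rho_k\qquad(z\in\boldsymbol E,\ \|z-x_k\|\le t_k),$$

so Lemma 3.4(ii) applies.

If $x_*$ is infeasible, then $c_j\to\infty$ in both versions. Divide (3.3) by $c_j$ and pass to the limit. □

The multiplier estimates need not be bounded in the next proof. We first establish stationarity at one small scale that depends on $\rho_k$. Lemma 3.5 then transfers it to a fixed scale.

**Lemma 3.7.** *In the quadratic version, suppose that $x_*\in F$ and that (1.3) holds with $q=\gamma r>1$. Then $x_*$ is B-stationary and is a KKT point.*

*Proof.* Let $z\in\boldsymbol E$ with $\|z-x_k\|\le1$. By the definition of $Y_k$,

$$g_k^{(i)}\big(z^{(i)}-x_k^{(i)}\big)\ge-\big(y_k^{(i)}\big)^2|g_k^{(i)}|\ge-y_k^{(i)}|g_k^{(i)}|.$$

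With (2.2), this gives $g_k^T(z-x_k)\ge-\sqrt n/\rho_k$.

Now let $z\in F$ be near $x_*$, and put $\lambda_k=\rho_kP_k^+$. Then $\lambda_k^TP(z)\le0$ and $\lambda_k^TP_k=\rho_kh_k^2$. Expanding $P(z)$ at $x_k$ gives

$$\lambda_k^T\nabla P_k^T(z-x_k)\le-\rho_kh_k^2+\rho_kh_kL\|z-x_k\|^r.$$

Therefore

$$\nabla f_k^T(z-x_k)\ge-\frac{\sqrt n}{\rho_k}+\rho_kh_k\big(h_k-L\|z-x_k\|^r\big).\tag{3.4}$$

*Distance to $F$.* Let $z_k$ be a point of $F$ nearest to $x_k$, and put $\sigma_k=\|z_k-x_k\|\le\kappa h_k^\gamma$. Since $q>1$ and $h_k\to0$, we have $L\sigma_k^r\le h_k/2$ for large $k$. Taking $z=z_k$ in (3.4) gives

$$\tfrac12\rho_kh_k^2\le G\kappa h_k^\gamma+\sqrt n/\rho_k .$$

Hence $h_k\le K\rho_k^{-1/(2-\gamma)}$ or $h_k\le K/\rho_k$. The second bound implies the first, because $\gamma\le1$. Thus

$$\sigma_k\le K\rho_k^{-a},\qquad a=\frac{\gamma}{2-\gamma}\le1.$$

*Stationarity at a small scale.* The inequality $\gamma r>1$ is equivalent to $a>1/(2r-1)$. Choose $b$ strictly between these two numbers, and put $t_k=\rho_k^{-b}$. Then each of $\sigma_k$, $1/\rho_k$ and $\rho_kt_k^{2r}$ is $o(t_k)$.

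Apply $h_k(h_k-c)\ge-c^2/4$ in (3.4). Every $z\in F$ with $\|z-z_k\|\le t_k$ then satisfies

$$\nabla f_k^T(z-z_k)\ge-G\sigma_k-\frac{\sqrt n}{\rho_k}-\frac{\rho_kL^2}4(t_k+\sigma_k)^{2r}=-o(t_k).\tag{3.5}$$

*Passage to a fixed scale.* Fix $z'\in F\setminus\{x_*\}$ close to $x_*$. For large $k$, Lemma 3.5(ii) applies to $z_k$, $z'$ and $t_k$, and gives a point $z_k''$. Since $\|z_k''-z_k\|\ge t_k/4$, inequality (3.5) yields $\nabla f_k^Tu(z_k''-z_k)\ge-o(1)$. Consequently

$$\nabla f_k^Tu(z'-z_k)\ge-o(1)-GK\|z'-z_k\|^{q-1}.$$

Letting $k\to\infty$, we obtain

$$\nabla f(x_*)^T(z'-x_*)\ge-GK\|z'-x_*\|^q,$$

with $K$ independent of $z'$. Hence $x_*$ is B-stationary. Lemma 3.5(i) and Farkas' lemma give the KKT conditions. □

**Lemma 3.8.** *In the concave version, if $x_*\in F$, then $\operatorname{dist}(x_k,F)/\psi(h_k)\to\infty$.*

*Proof.* By (2.5), $h_k>0$. Let $z_k$ be a point of $F$ nearest to $x_k$, and put $\sigma_k=\|z_k-x_k\|$. Then $0<\sigma_k\to0$. Inequality (3.2) at $z_k$, together with $e(\delta_k)\le K\delta_k$, gives

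$$\rho_k\psi(h_k)\le G\sigma_k+K\big[R_k+\rho_k\delta_k+\rho_ke(\sigma_k)\big].$$

Divide by $\rho_k\psi(h_k)$ and use (2.5). The result is

$$1\le\frac{\sigma_k}{\psi(h_k)}\left(\frac G{\rho_k}+K\frac{e(\sigma_k)}{\sigma_k}\right)+K\frac{t(\rho_k)}{\rho_k}.$$

The factor in parentheses and the last term both tend to zero. □

### 3.4. Convergence when $\rho_k$ is bounded

Now $\rho_k=\bar\rho$ for all large $k$, and Lemma 3.2 gives $R_k\to0$. No error bound is assumed in this subsection.

**Lemma 3.9.** *In the quadratic version, $\|Y_kg_k\|+\|Y_k\nabla f_k\|+h_k\to0$. Every limit point is feasible, penalty stationary and B-stationary, and is a KKT point.*

*Proof.* Choose $K_2$ such that $\|B_k\|$ and $\|g_k\|_\infty$ are at most $K_2\bar\rho$. For $0\le\tau\le1/(K_2\bar\rho)$, the point $x_k-\tau Y_k^2g_k$ lies in $\boldsymbol E$, and its predicted reduction is at least $\frac12\tau\|Y_kg_k\|^2$. Hence

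$$M_k(t)\ge\tfrac12\|Y_kg_k\|\min\{t,\ \|Y_kg_k\|/(K_2\bar\rho)\}.$$

Suppose that $\|Y_kg_k\|\ge\varepsilon>0$ infinitely often. Passing to the limit in (3.1) gives $\varepsilon t/2\le K\bar\rho t^r$ for every small $t>0$. This is impossible, so $Y_kg_k\to0$.

Test (2.2) fails for all large $k$, so eventually $h_k\le\|Y_kg_k\|$. It follows that $h_k\to0$ and $Y_k\nabla f_k\to0$. At a limit point $x_*$, Lemma 3.4(i) gives (3.3) and $-\nabla f(x_*)\in N_{\boldsymbol E}(x_*)$. This proves the remaining claims. □

**Lemma 3.10.** *In the concave version, $h_k\to0$, and every limit point $x_*$ is feasible, penalty stationary and B-stationary. More precisely, there is a constant $\bar K$ such that*

$$f(z)\ge f(x_*)-\bar K\psi(\|z-x_*\|^r)\qquad(z\in F,\ \|z-x_*\|<\Delta_{min}).\tag{3.6}$$

*For each integer $N>2\log_2\bar\rho$, some $k\in[N,2N)$ satisfies $\psi(h_k)\le\bar K/N$ and*

$$f(z)\ge f(x_k)-\bar K\big[1/N+\psi(\|z-x_k\|^r)\big]\qquad(z\in F,\ \|z-x_k\|\le\Delta_{min}).\tag{3.7}$$

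*Proof.* The parameter takes finitely many values. Hence failure of (2.5) implies

$$\psi(h_k)\le\bar K\max\{R_k,\delta_k\},\tag{3.8}$$

where $\bar K$ depends on $\bar\rho$. Thus $h_k\to0$. Passing to the limit in (3.2) gives

$$\phi(z;\bar\rho)\ge\phi(x_*;\bar\rho)-K\bar\rho\,e(\|z-x_*\|)\qquad(z\in\boldsymbol E,\ \|z-x_*\|<\Delta_{min}).$$

For feasible $z$ this is (3.6), which implies B-stationarity because $e(t)=o(t)$. Lemma 3.4(ii) with $w_j=x_*$ gives penalty stationarity.

The set $\mathcal U$ has $\log_2\bar\rho<N/2$ elements. By Lemma 3.2, some $k\in[N,2N)\setminus\mathcal U$ therefore has $R_k\le2K\bar\rho/N$. Also $\delta_k\le\Delta_{min}/N$. The last two claims follow from (3.8) and (3.2), after enlarging $\bar K$. □

### 3.5. Global convergence theorems

**Theorem 3.1.** *Assume $As_1$–$As_3$, and let $x_*$ be a limit point of $\{x_k\}_{k\in\mathcal K}$ for either version of Algorithm 2.1.*

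*(i) The point $x_*$ is feasible or infeasible stationary.*

*(ii) If $x_*$ is feasible, it is penalty stationary. In particular, it is a KKT point under cone continuity.*

*(iii) Suppose that $x_*$ is feasible and that (1.3) holds with $\gamma r>1$. In the concave version, let $\psi$ be given by (2.3), or by $t^\beta$ with $1/r<\beta\le\gamma$. Then $x_*$ is B-stationary. It is a KKT point if $p=1$ or if Guignard's condition holds at $x_*$.*

*In the quadratic version, whether or not limit points exist,*

$$\lim_{k\in\mathcal K}\big[\|Y_k\nabla\phi(x_k;\rho_k)\|+\|Y_k\nabla P_kZ_kP_k\|\big]=0,\tag{3.9}$$

*and if $\rho_k$ is bounded, then (1.2) holds with $\lim$ in place of $\liminf$.*

*Proof.* If $\rho_k$ is bounded, all the claims follow from Lemmas 3.9 and 3.10, together with Lemma 3.5(i) when $p=1$.

Suppose that $\rho_k$ is unbounded. Lemma 3.6 gives (i) and (ii), and Lemma 3.7 gives (iii) for the quadratic version. In the concave version, the hypotheses of (iii) imply $\operatorname{dist}(x,F)\le K\psi(h(x))$ for $x\in\boldsymbol E$ near $x_*$. By Lemma 3.8, they cannot hold when $\rho_k$ is unbounded. Finally, (3.9) follows from (2.2) and

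$$\rho_k\|Y_k\nabla P_kZ_kP_k\|\le\|Y_kg_k\|+G.\qquad\square$$

For the concave version, the conclusion extends to all limit points.

**Theorem 3.2.** *Consider the concave version under $As_1$ and $As_2$, with bounded iterates. Suppose that each feasible limit point has a neighborhood in $\boldsymbol E$ on which $\operatorname{dist}(x,F)\le\kappa\psi(h(x))$ for some $\kappa$. Then at least one of the following holds.*

*(i) Some limit point is infeasible stationary.*

*(ii) The penalty parameter is eventually constant, every limit point is feasible and B-stationary, and the estimates of Lemma 3.10 hold.*

*Proof.* If $\mathcal U$ is infinite, the iterates indexed by $\mathcal U$ have a limit point. It is infeasible by Lemma 3.8, and hence infeasible stationary by Lemma 3.6. If $\mathcal U$ is finite, apply Lemma 3.10. □

To interpret the rate in (ii), take $\psi(t)=t^\gamma$ and $q=\gamma r>1$. For small $\varepsilon$, put $t=\varepsilon^{1/(q-1)}$. Within

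$$O\big(\varepsilon^{-q/(q-1)}\big)$$

iterations, some iterate has $h_k^\gamma=O(\varepsilon t)$, and no feasible point within distance $t$ of it lowers $f$ by more than $O(\varepsilon t)$. The constants depend on $\bar\rho$. Iteration $k$ evaluates the derivatives once and the functions $O(\log(k+2))$ times.

**Corollary 3.1.** *Let $\boldsymbol E$ be bounded, let $f$ and $P$ be real analytic near $\boldsymbol E$, and let $F\ne\emptyset$. There is an order $p_0$, depending on the problem, with the following property. For $p\ge p_0$, $\nu=1$ and $\psi$ given by (2.3), every run of the concave version satisfies (i) or (ii) of Theorem 3.2. No constraint qualification is needed.*

*Proof.* On the compact set $\boldsymbol E$, the functions $h$ and $\operatorname{dist}(\cdot,F)$ are continuous and subanalytic, and have the same zeros. Łojasiewicz's inequality [20, Theorem 6.4] gives $\operatorname{dist}(x,F)\le\kappa h(x)^\gamma$ on $\boldsymbol E$ for some $\kappa$ and some $\gamma\in(0,1]$. Choose $p_0$ with $(p_0+1)\gamma>1$. □

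## 4. Examples

In this section, subscripts on $x$ denote coordinates.

### 4.1. Problems without a Lipschitz error bound

**Example 4.1.** In $\mathbb R^2$, take the inequality constraints

$$P_1(x)=-x_2\le0,\qquad P_2(x)=x_1^2(x_1^4-x_2)\le0.$$

Then $F=\{x_2\ge x_1^4\}$, and $\operatorname{dist}(x,F)\le w:=\max\{x_1^4-x_2,0\}$. If $x_2\le-x_1^4$, then $w\le2h$. Otherwise $w\le2x_1^4$, and so $h\ge x_1^2w\ge w^{3/2}/\sqrt2$. Hence (1.3) holds at the origin with $\gamma=2/3$, and Theorem 3.1(iii) applies to the quadratic version with $r=2$.

The Lipschitz error bound fails, because at $(t,0)$ the distance to $F$ has order $t^4$ while $h=t^6$. Cone continuity also fails. Indeed $t^{-2}\nabla P_2(t,-t)\to(2,-1)$, whereas the constraint gradients at the origin generate only the ray through $(0,-1)$.

**Example 4.2.** Write a complementarity constraint as $a(x)\ge0$, $b(x)\ge0$, $a(x)b(x)\le0$. We have

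$$|\min\{a,b\}|\le\max\{-a,0\}+\max\{-b,0\}+\max\{ab,0\}^{1/2}.$$

Therefore the usual error bound in terms of the residual $\min\{a,b\}$ implies (1.3) with $\gamma=1/2$. For $C^3$ data, the concave version with $p=2$ applies, and it need not be told which constraints are complementary.

For a concrete comparison, minimize $-x_1-x_2$ subject to $x_1x_2\le0$ on $[0,1]^2$. Here (1.3) holds everywhere with $\gamma=1/2$, and there is no infeasible stationary point.

Start the quadratic version on the diagonal and use damped Cauchy steps. It remains on the diagonal, so by Theorem 3.1(i) it converges along $\mathcal K$ to the origin, which is not B-stationary. For the concave version with $p=2$, $\nu=1$ and (2.3), Theorem 3.2 shows that the only possible limit points are the solutions $(1,0)$ and $(0,1)$.

### 4.2. Sharpness of the threshold

**Proposition 4.1.** *Fix $p$, $\nu$ and a version of Algorithm 2.1. There are a problem and a run satisfying $As_1$–$As_3$ that converges along $\mathcal K$ to a feasible point that is not B-stationary. At this point, Abadie's condition holds and (1.3) holds with $\gamma=1/r$.*

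*Proof.* Choose an integer $N$ with $2N>r$, and consider

$$\textit{minimize }-x_1\quad\textit{subject to}\quad P(x)=x_1^{2N}-|x_2|^r\le0,\quad x\in[-1,1]^2.$$

The data satisfy $As_1$ and $As_2$, and $F=\{x\in\boldsymbol E:|x_2|\ge|x_1|^{2N/r}\}$. At an infeasible point,

$$\operatorname{dist}(x,F)\le|x_1|^{2N/r}-|x_2|\le h(x)^{1/r}.$$

Since $2N/r>1$, the tangent cone at the origin is $\mathbb R^2$. Thus Abadie's condition holds there, and the origin is not B-stationary.

On the axis $x_2=0$, the values and derivatives of $P$ up to order $p$ agree with those of $\tilde P(x)=x_1^{2N}$. Start on this axis and choose all trial steps along it. In the quadratic version, damped Cauchy steps with $B_k=0$ do this. In the concave version, the model does not depend on the second component of the step.

The resulting run is also a run for the problem with constraint $\tilde P\le0$. That problem has no infeasible stationary point, and its feasible points have $x_1=0$. By Theorem 3.1(i), the run converges along $\mathcal K$ to the origin. □

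The same argument applies to any method that uses derivatives of order at most $p$ and stays on the axis. If it approaches feasibility for $\tilde P$, it approaches the origin for $P$.

### 4.3. The cost of going down to the exponent 1/2

The subproblem of the concave version is hard in general, but so is the task it performs. Given positive integers $a_1,\dots,a_n$, consider

$$\textit{minimize }-t\quad\textit{subject to}\quad x_i^2=t^2\ \ (1\le i\le n),\quad a^Tx=0,\quad (x,t)\in[-1,1]^n\times[0,1].$$

The feasible set is the union of the nonempty polyhedra

$$\{(x,t)\in\boldsymbol E:\ x=t\xi,\ a^Tx=0\},\qquad\xi\in\{-1,1\}^n.$$

Since $\big||x_i|-t\big|\le|x_i^2-t^2|^{1/2}$, Hoffman's bound for linear systems [21] gives (1.3) with $\gamma=1/2$. At an infeasible point, $h^2$ has a negative derivative towards the origin, so no infeasible stationary point exists. Theorem 3.2(ii) therefore holds for $p=2$, $\nu=1$ and (2.3).

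If some $\xi$ satisfies $a^T\xi=0$, then every B-stationary point has $t=1$. Otherwise the origin is the only feasible point. Locating a B-stationary point to within $1/3$ thus decides the NP-complete partition problem.

## 5. Conclusions

For data of smoothness $r$, a Hölder error bound with exponent above $1/r$ suffices for the feasible limit points described in Theorem 3.1 to be B-stationary. When $r\le2$, the quadratic penalty and Cauchy decrease achieve this and give KKT points. For larger $r$, a concave penalty with Taylor models achieves it, at the price of a nonconvex subproblem. For both versions, the exponent $1/r$ itself is not enough. The study is theoretical and includes no numerical experiments.

The following questions remain open:

- Is the iteration exponent $q/(q-1)$ optimal when $\gamma<1$?
- For which constraint structures with $\gamma\le1/2$ can condition (2.1) of the concave version be met efficiently?
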